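\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Theo}{Theorem}
\newtheorem{Pro}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Rmq}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\vt}{\vartheta}

\begin{document}

\begin{center}
{\Large Saddlepoint approximation and exact convergence rates for robust multiple-set linear canonical analysis}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} Multiple-set linear canonical analysis based on the minimum covariance determinant (MCD) estimator is known to be asymptotically normal. We determine the accuracy of this approximation. We first prove a saddlepoint formula for the density of the MCD estimator, with relative error $O(1/n)$ on a fixed neighbourhood of its limit. It requires neither symmetry nor moments. We deduce that the estimated operator of the analysis is asymptotically normal in total variation at the rate $n^{-1/2}$. For elliptical laws, an explicit Edgeworth expansion shows that this rate is exact. Finally, the chi-square approximation of the robust test for mutual non-correlation is shown to have error $O(1/n)$, and its relative error in the tail is computed.

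\section{Introduction}

Multiple-set linear canonical analysis (MSLCA) describes the linear relations between several random vectors through the spectrum of one operator $T$. Its asymptotic theory for empirical covariances is due to Nkiet \cite{nkiet}. Djemby Bivigou and Nkiet \cite{source} introduced a robust version (RMSLCA), in which $T$ is estimated by an operator $\widetilde T_n$ computed from Rousseeuw's MCD estimator \cite{rousseeuw}. Their Theorem 5 states that $\sqrt n(\widetilde T_n-T)$ has a normal limit at elliptical laws, and their Theorem 7 deduces a chi-square test for mutual non-correlation. They later treated S-estimators \cite{sest}. The underlying theory of the MCD was developed for elliptical laws in \cite{bdj}, \cite{ch} and \cite{pvb}, and its most general central limit theorem is that of Cator and Lopuha\"a \cite{cl10}, \cite{cl12}. These results give weak convergence without a rate, and we know of no published rate for this limit theorem.

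For M-estimators, much finer approximations follow from Daniels' saddlepoint method \cite{daniels}, applied to the intensity of the roots of the estimating equation (\cite{field}, \cite{skov}, \cite{jw}, \cite{afr}). They lead to chi-square approximations with small relative error \cite{rry}. Portnoy \cite{portnoy} used an exact density in a similar way for regression quantiles. We borrow this strategy, but the MCD presents a further difficulty. Its score is discontinuous and its criterion is not convex, so a root close to the limit fails to be the minimizer with a probability that does not tend to zero. We evaluate this probability through a Poisson process on the boundary of the MCD ellipsoid, by a localization in the spirit of stabilization in geometric probability \cite{py}.

Section 2 recalls RMSLCA and lists the assumptions. Section 3 gives the saddlepoint formula. In Section 4 we strengthen Theorem 5 of \cite{source} to a total variation bound of optimal order. The bound holds under the hypotheses of that theorem and also for non-elliptical laws. Section 5 deals with the test, and all proofs are gathered in Section 6.

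\section{Robust multiple-set linear canonical analysis}

\subsection{Estimation based on the MCD estimator}

Let $X=(X_1,\dots,X_K)$, where $K\ge2$ and $X_k$ takes values in $\R^{p_k}$, and put $q=\sum_kp_k$. The space $\Sym$ of symmetric $q\times q$ matrices carries the inner product $\langle A,B\rangle=\frac12\tr(AB)$, and $\Sym_0$ is its traceless subspace. All Euclidean norms are written $|\cdot|$. Let $A^{\rm d}$ be the block diagonal part of $A$, and $A^{\rm o}=A-A^{\rm d}$. The space $\mathcal D=\{A\in\Sym:A^{\rm d}=0\}$ has dimension $d=\sum_{\ell<k}p_kp_\ell$. For $\Sigma$ positive definite, put
\[
\mathcal T(\Sigma)=(\Sigma^{\rm d})^{-1/2}\,\Sigma^{\rm o}\,(\Sigma^{\rm d})^{-1/2}\in\mathcal D .
\]
This map is smooth and scale invariant, and its derivative is onto $\mathcal D$. The MSLCA associated with a scatter matrix $V$ is the spectral analysis of $T=\mathcal T(V)$.

Fix $\gamma\in(0,1)$ and integers $m=\gamma n+O(1)$, for instance $m=\lceil\gamma n\rceil$. Given $n$ independent copies of $X$, select the $m$ observations whose covariance matrix (with divisor $m$) has the least determinant. Their mean and their covariance matrix $\widetilde V_n$ form the MCD estimator, and RMSLCA is the spectral analysis of $\widetilde T_n=\mathcal T(\widetilde V_n)$.

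For $\theta=(\mu,\Sigma)$, let $\Delta_\theta(x)=(x-\mu)^\top\Sigma^{-1}(x-\mu)$. The MCD functional is the minimizer of
\begin{equation}\label{F}
F(\theta)=\log\det\Sigma+\gamma^{-1}\inf\big\{\E[\one_B(X)\Delta_\theta(X)]:\Pb(X\in B)=\gamma\big\}.
\end{equation}
Minimizing in $\theta$ before $B$ gives back its usual definition.

\subsection{Assumptions}

\noindent$(\mathcal B_1)$: $X$ has a bounded density, and $F$ has a unique minimizer $(\mu_0,\Sigma_0)$.

\medskip

\noindent Put $T_\gamma=\mathcal T(\Sigma_0)$ and $Y=\Sigma_0^{-1/2}(X-\mu_0)$. Let $f$ be the density of $Y$, and let $E_0=\{|y|^2<s_0\}$ satisfy $\Pb(Y\in E_0)=\gamma$.

\medskip

\noindent$(\mathcal B_2)$: $f>0$ on $\partial E_0$, and $|f(x)-f(y)|\le C|x-y|$ for all $y\in\partial E_0$ and $x\in\R^q$.

\medskip

\noindent Let $\omega$ be the uniform probability on the unit sphere, and $c_q$ half the area of this sphere. The density of $\Sigma^{-1/2}(Y-\mu)$, and its polar form with respect to $dR\,\omega(du)$, are
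\[
f_\theta(z)=(\det\Sigma)^{1/2}f(\mu+\Sigma^{1/2}z),\qquad p_\theta(R,u)=c_qR^{q/2-1}f_\theta(\sqrt R\,u).
\]
Let $\mathbb H=\R^q\times\Sym$, $D=\dim\mathbb H$, and $\psi(z)=(z,zz^\top-\I)\in\mathbb H$. Put $\lambda(du)=p_{(0,\I)}(s_0,u)\,\omega(du)$. Let $\bar\psi$ be the $\lambda$-average of $\psi(\sqrt{s_0}\,u)$, and $\psi_0(u)=\psi(\sqrt{s_0}\,u)-\bar\psi$. Define a nonnegative operator on $\mathbb H$ by
\[
\mathcal Kv=\frac2\gamma\int\langle v,\psi_0\rangle\,\psi_0\,d\lambda .
\]

\noindent$(\mathcal B_3)$: $1$ is not an eigenvalue of $\mathcal K$.

\medskip

\noindent By (\ref{Lambda}) below, $(\mathcal B_3)$ is the non-singularity condition of \cite[Theorem 5.1]{cl12}, where uniqueness is also assumed. We shall also consider the following model.

\medskip

\noindent$(\mathcal E)$: $X$ has density $(\det V)^{-1/2}h(x^\top V^{-1}x)$. The function $h:[0,\infty)\to[0,\infty)$ is strictly decreasing, and is differentiable at the $\gamma$-quantile $r^2$ of $R=X^\top V^{-1}X$.

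\medskip

\noindent The assumptions of \cite{source} imply $(\mathcal E)$. In this model we put
\[
\alpha_j=\frac{\E[R^j\one\{R\le r^2\}]}{q(q+2)\cdots(q+2j-2)},\qquad
\nu=\frac{2c_qr^{q+2}h(r^2)}{q(q+2)} .
\]

\begin{Pro}\label{ell}
Assumption $(\mathcal E)$ implies $(\mathcal B_1)$ to $(\mathcal B_3)$, with $\mu_0=0$, $\Sigma_0=(\alpha_1/\gamma)V$ and $T_\gamma=T$. Moreover $\nu<\alpha_1$.
\end{Pro}

\section{Saddlepoint approximation for the MCD estimator}

By affine equivariance we may work with the sample of $Y$. Let $\widehat\theta_n$ be its MCD estimator, and $\widehat s_n$ the least value of $\Delta_{\widehat\theta_n}$ among the discarded observations. We study $\widehat\vt_n=(\widehat\theta_n,\widehat s_n)\in\mathbb H\times\R$. We write $\vt=(\theta,s)$, $\vt_0=(0,\I,s_0)$ and $\delta=\vt-\vt_0$. For $\vt$ near $\vt_0$, let
\[
\gamma_\vt=\int_{|z|^2<s}f_\theta,\qquad b_\vt=\int p_\theta(s,u)\,\omega(du),\qquad
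M_\vt=\min_{\eta\in\mathbb H}\int_{|z|^2<s}e^{\langle\eta,\psi\rangle}f_\theta ,
\]
and let $\eta_\vt$ be the minimizer. Under the tilted density
\[
\phi_\vt(z)=M_\vt^{-1}e^{\langle\eta_\vt,\psi(z)\rangle}f_\theta(z)\one\{|z|^2<s\},
\]
$\psi$ has mean zero. We denote its covariance operator by $\Gamma_\vt$, and we put
\begin{align*}
\mathcal I(\vt)&=\gamma\log\frac{\gamma}{M_\vt}+(1-\gamma)\log\frac{1-\gamma}{1-\gamma_\vt},\\
J_n(\vt)&=\frac{\gamma^{(D-1)/2}(1-\gamma)^{1/2}\,b_\vt}{(1-\gamma_\vt)(\det\Sigma)^{(q+2)/2}(\det\Gamma_\vt)^{1/2}}
\left(\frac{(1-\gamma)M_\vt}{\gamma(1-\gamma_\vt)}\right)^{m-\gamma n}.
\end{align*}

The last factor of the formula comes from a Poisson process of points $(t_i,u_i)$. Its intensity is $dt\,\lambda^-_\vt(du)$ for $t<0$ and $dt\,\lambda^+_\vt(du)$ for $t>0$, where
\[
\lambda^-_\vt=\frac{\gamma}{M_\vt}e^{\langle\eta_\vt,\psi(\sqrt s u)\rangle}p_\theta(s,u)\,\omega,\qquad
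\lambda^+_\vt=\frac{1-\gamma}{1-\gamma_\vt}\,p_\theta(s,u)\,\omega .
\]
Add an independent point $(0,u_0)$, the law of $u_0$ being proportional to $\lambda_\vt^+$. Points with $t_i<0$ are \emph{inner} and get the sign $\iota_i=-1$. The others are \emph{outer} and get the sign $\iota_i=1$. An \emph{exchange} is a nonempty finite set $S$ with equally many inner and outer points. Put
\begin{equation}\label{ratio}
t(S)=\sum_{i\in S}|t_i|,\qquad v_s(S)=\sum_{i\in S}\iota_i\psi(\sqrt s\,u_i),\qquad \varrho(S)=\frac{\gamma\,t(S)}{|v_s(S)|^2},
\end{equation}
and let $\mathfrak p(\vt)$ be the probability that $\varrho(S)\ge1$ for every exchange.

\begin{Theo}\label{saddle}
Assume $(\mathcal B_1)$ to $(\mathcal B_3)$, and let $\mathcal N$ be a sufficiently small fixed neighbourhood of $\vt_0$. Then $\Pb(\widehat\vt_n\notin\mathcal N)=O(e^{-cn})$ for some $c>0$, and on $\mathcal N$ the estimator $\widehat\vt_n$ has the density
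\begin{equation}\label{main}
\Big(\frac n{2\pi}\Big)^{(D+1)/2}J_n(\vt)\,\mathfrak p(\vt)\,e^{-n\mathcal I(\vt)}\,\{1+\mathcal R_n(\vt)\},
\end{equation}
where $\mathcal R_n$ is uniformly bounded and the following hold.

\noindent(i) $\mathcal R_n(\vt)=O(|\delta|+1/n)$ uniformly for $|\delta|\le n^{-1/4}$.

\noindent(ii) If $f$ is Lipschitz near $\partial E_0$, then $\sup_{\mathcal N}|\mathcal R_n|=O(1/n)$.

\noindent(iii) $\mathfrak p(\vt)=\det(\Id-\mathcal K)+O(|\delta|)$, and $0<\det(\Id-\mathcal K)<1$.
\end{Theo}

\section{Asymptotics for RMSLCA}

We say that random vectors $W_n$ have \emph{essential densities} $\pi_n$ if $\pi_n(w)\le Ce^{-c|w|^2}$ and the law of $W_n$ is the sum of $\pi_n(w)\,dw$ and a measure of mass $O(e^{-cn})$. We write $d_{TV}$ for the total variation distance between laws.

\begin{Theo}\label{tv}
Assume $(\mathcal B_1)$ to $(\mathcal B_3)$. There is a centered normal vector $U$ in $\mathcal D$, with density $\varphi_U$, such that $\sqrt n(\widetilde T_n-T_\gamma)$ has essential densities satisfying
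\[
\pi_n(a)=\varphi_U(a)\Big\{1+O\Big(\frac{1+|a|^3}{\sqrt n}\Big)\Big\}\quad\text{uniformly for }|a|\le n^{1/6}.
\]
In particular,
\[
d_{TV}\big(\sqrt n(\widetilde T_n-T_\gamma),\,U\big)=O(n^{-1/2}).
\]
The same statements hold, with a real normal limit, for the estimator of any simple nonzero eigenvalue of $T_\gamma$.
\end{Theo}

In the elliptical model the next term is explicit. Put $\zeta_0=(\alpha_1-\nu)/(2\alpha_2)$ and
\begin{equation}\label{const}
\tau=\frac{\alpha_2}{(\alpha_1-\nu)^2},\qquad
\beta=\frac43\zeta_0^3\alpha_3+\frac{2\nu\zeta_0r^2}{q+4}\Big(\zeta_0+\frac{h'(r^2)}{h(r^2)}\Big).
\end{equation}
For Gaussian $X$ we have $\alpha_j=\Pb(\chi^2_{q+2j}\le r^2)$ and $\alpha_1-\nu=\alpha_2$, so that $\tau=1/\alpha_2$ and $\beta=\alpha_3/6>0$.

Let $W$ be centered normal in $\Sym_0$ with covariance $\tau\,\Id$. Let $\mathcal F'$ and $\mathcal F''$ be the derivatives at $0$ of the map $\mathcal F(A)=\mathcal T(V^{1/2}(\I+A)V^{1/2})$, $A\in\Sym_0$.

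\begin{Theo}\label{edge}
Assume $(\mathcal E)$, with $h$ of class $C^2$ near $r^2$. Then we may take $U=\mathcal F'W$, and uniformly over Borel sets $B$,
\[
\Pb\big(\sqrt n(\widetilde T_n-T)\in B\big)=\E\big[\one_B(U)\{1+n^{-1/2}\mathcal P(U)\}\big]+O(1/n).
\]
Here $\mathcal P$ is the odd polynomial of degree at most three such that, for all polynomials $\chi$,
\begin{equation}\label{P}
\E[\chi(U)\mathcal P(U)]=\beta\,\E[\chi(U)\tr W^3]+\tfrac12\E\big\langle\nabla\chi(U),\mathcal F''[W,W]\big\rangle .
\end{equation}
If $V^{\rm d}=\I$, as in \cite{source}, and $T\ne0$, then $\mathcal P\neq0$. In this case the distance in Theorem \ref{tv} is asymptotic to $\frac12n^{-1/2}\,\E|\mathcal P(U)|$, so its order is exact.
\end{Theo}

\begin{Rmq}
Two expressions in \cite{source} need a correction. The summand proportional to $\sigma_\gamma^{-2}-1$ in its Theorem 5 should be deleted, because $\mathcal T$ is scale invariant. In its constant $\tau$, the denominator $q(q+1)$ should be $q(q+2)$, as in \cite[Theorem 4.2]{cl10}. That constant then agrees with (\ref{const}).
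\end{Rmq}

\section{Robust test for mutual non-correlation}

The statistic proposed in \cite{source} for the hypothesis $\mathcal H_0:V^{\rm o}=0$ is $\widetilde S_n=|\widetilde T_n|^2$. Let $\Omega$ be uniform on the unit sphere of $\mathcal D$, and put
\[
\mathcal C_n(x)=\E\cosh\big(\beta\,(\tau x)^{3/2}n^{-1/2}\tr\Omega^3\big).
\]

\begin{Theo}\label{test}
Assume $(\mathcal E)$, with $h$ of class $C^2$ near $r^2$. Under $\mathcal H_0$ we have $d_{TV}(n\widetilde S_n/\tau,\chi_d^2)=O(1/n)$ and, uniformly for $0\le x\le\sqrt n$,
\begin{equation}\label{tail}
\frac{\Pb(n\widetilde S_n/\tau>x)}{\Pb(\chi^2_d>x)}=\mathcal C_n(x)\Big\{1+O\Big(\frac{1+x^2}n\Big)\Big\}.
\end{equation}
If $K=2$, then $\mathcal C_n\equiv1$. If $K\ge3$ and $\beta\ne0$, the total variation distance is of exact order $1/n$, and along $x=o(\sqrt n)$ the ratio (\ref{tail}) tends to $1$ if and only if $x=o(n^{1/3})$.
\end{Theo}

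\begin{Rmq}
The constant $\tau$ is known once the radial law is specified up to scale. Theorem \ref{test} does not cover the additional error caused by estimating it.
\end{Rmq}

\section{Proofs}

Throughout, $n$ is large, and $C,c$ are positive constants that depend neither on $n$ nor on $\vt$. The neighbourhood $\mathcal N$ is reduced finitely many times.

\subsection{Proof of Proposition \ref{ell}}

Take $V=\I$. Suppose that $\det\Sigma=l^q$ and $\theta\ne(0,l\I)$. For each $t>0$, the ellipsoid $\{\Delta_\theta<t\}$ has the same volume as the ball $\{|x|^2<lt\}$, and hence a strictly smaller probability. Therefore $F(\theta)>F(0,l\I)=q\log l+q\alpha_1/(\gamma l)$. The last expression is minimal only at $l=\alpha_1/\gamma$. This gives $(\mathcal B_1)$, which is due to \cite{bdj}, and $(\mathcal B_2)$ is immediate.

Rescale so that $X=Y$, $\alpha_1=\gamma$ and $s_0=r^2$, and let $p(R)=c_qR^{q/2-1}h(R)$. For $u\sim\omega$, $A\in\Sym_0$ and $a_j=u^\top A^ju$, we have
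\begin{equation}\label{sphere}
\E a_1^2=\frac{2\tr A^2}{q(q+2)},\quad \E a_1a_2=\frac{2\tr A^3}{q(q+2)},\quad \E a_1^3=\frac{8\tr A^3}{q(q+2)(q+4)} .
\end{equation}
Thus $\mathcal K$ acts as $2s_0p(s_0)/(q\gamma)$ on $\R^q$, as $\nu/\alpha_1$ on $\Sym_0$, and as $0$ on $\R\I$. For $0<R<s_0$ we have $p(R)>p(s_0)(R/s_0)^{q/2-1}$. Integrating this inequality against $1$ and against $R$ shows that the first two numbers are less than $1$.

\subsection{Proof of Theorem \ref{saddle}}

\subsubsection{Preliminary lemmas}

From now on $F$ refers to $Y$. The number $J_0=J_n(\vt_0)$ does not depend on $n$.

\begin{Lem}\label{pop}
We have $\|\mathcal K\|<1$. On $\mathcal N$, the minimizer $\eta_\vt$ exists and
\[
\eta_\vt=O(|\delta|),\qquad J_n=J_0+O(|\delta|),\qquad \mathcal I=\mathcal I_2(\delta)+O(|\delta|^3),
\]
where $\mathcal I_2$ is a positive definite quadratic form whose Hessian has determinant $\{J_0\det(\Id-\mathcal K)\}^2$. If $f$ is $C^2$ near $\partial E_0$, then $\eta_\vt,M_\vt,\Gamma_\vt,\gamma_\vt,b_\vt$ are $C^2$, and $\mathcal I=\mathcal I_2+\mathcal I_3+O(|\delta|^4)$ for a cubic form $\mathcal I_3$.
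\end{Lem}

\noindent\textit{Proof.} Put $\xi=(\mu,\Sigma-\I)$ and $\varsigma=s-s_0+\tr(\Sigma-\I)+2\langle\xi,\bar\psi\rangle$. The linear map $\delta\mapsto(\xi,\varsigma)$ has determinant one. In polar coordinates, the boundary of $E_\vt=\{\Delta_\theta<s\}$ is given by a smooth function
\[
R_\vt(u)=s_0+2\langle\xi,\psi_0(u)\rangle+\varsigma+O(|\delta|^2).
\]
Since $(0,\I)$ minimizes $F$, we have $\E[\one_{E_0}(Y)\psi(Y)]=0$. Integration between $s_0$ and $R_\vt(u)$, with $(\mathcal B_2)$, gives
\[
\gamma s-\E(s-\Delta_\theta(Y))_+=\E[\one_{E_0}(Y)\Delta_\theta(Y)]-\frac12\int(2\langle\xi,\psi_0\rangle+\varsigma)^2d\lambda+O(|\delta|^3).
\]
The infimum in (\ref{F}) is the maximum in $s$ of the left side. It is attained at the $\gamma$-quantile of $\Delta_\theta(Y)$, which is $s_0+O(|\xi|)$. Hence
\[
F(\theta)=q+|\xi|^2-\langle\xi,\mathcal K\xi\rangle+O(|\xi|^3).
\]
Minimality and $(\mathcal B_3)$ now give $\|\mathcal K\|<1$.

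Let $\Psi_\vt=\big(\one_{E_\vt}(Y)\psi(\Sigma^{-1/2}(Y-\mu)),\ \one_{E_\vt}(Y)-\gamma\big)$, with mean $\Lambda_\vt$ and covariance $\mathbf C_\vt$. The same integration gives $\Lambda_\vt=\Lambda'\delta+O(|\delta|^2)$ and $\mathbf C_\vt=\mathbf C_0+O(|\delta|)$, where
\begin{equation}\label{Lambda}
\Lambda'\delta=\big(-\gamma(\Id-\mathcal K)\xi+b_{\vt_0}\varsigma\bar\psi,\ b_{\vt_0}\varsigma\big),\qquad
\mathbf C_0=\mathrm{diag}\big(\gamma\Gamma_{\vt_0},\gamma(1-\gamma)\big).
\end{equation}
Minimizing first over the last coordinate of $\zeta$ shows that
\begin{equation}\label{dual}
\mathcal I(\vt)=-\min_{\zeta\in\mathbb H\times\R}\log\E e^{\langle\zeta,\Psi_\vt\rangle},
\end{equation}
and that $\eta_\vt$ is the $\mathbb H$-component of the minimizer. The vectors $\Psi_\vt$ are uniformly bounded and $\mathbf C_0$ is invertible. By convexity and Taylor's formula, the minimizer exists and equals $-\mathbf C_\vt^{-1}\Lambda_\vt+O(|\delta|^2)$, and
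\[
\mathcal I=\tfrac12\langle\Lambda_\vt,\mathbf C_\vt^{-1}\Lambda_\vt\rangle+\tfrac16\E\langle\mathbf C_\vt^{-1}\Lambda_\vt,\Psi_\vt-\Lambda_\vt\rangle^3+O(|\delta|^4).
\]
So $\mathcal I_2=\frac12\langle\Lambda'\delta,\mathbf C_0^{-1}\Lambda'\delta\rangle$. Its determinant follows from $|\det\Lambda'|=\gamma^Db_{\vt_0}\det(\Id-\mathcal K)$. Each factor of $J_n$ differs by $O(|\delta|)$ from its value at $\vt_0$.

If $f$ is $C^2$ near $\partial E_0$, polar coordinates show that the integral over $E_\vt$, against $f$, of a smooth function of $(y,\vt,\eta)$ is $C^3$ in $(\vt,\eta)$. The last display and the implicit function theorem give the remaining assertions. \hfill$\square$

\medskip

Call two probability measures \emph{$\epsilon$-close} if they differ by at most $\epsilon$ on every set defined by one quadratic inequality. These sets form a Vapnik--Chervonenkis (VC) class. The next lemma is a variant of the continuity theorem of \cite{cl12}.

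\begin{Lem}\label{cons}
For each $\epsilon>0$ there is $\epsilon'>0$ with the following property for large $n$. If the empirical measure of $n$ points is $\epsilon'$-close to the law of $Y$, then every MCD subset of these points satisfies $|\widehat\vt_n-\vt_0|\le\epsilon$.
\end{Lem}

\noindent\textit{Proof.} Consider a sequence of configurations with $n\to\infty$ and $\epsilon'\to0$. Let an $m$-subset have mean $\mu$ and covariance $\Sigma$, and let $|e|=1$. At least half of its points lie in the slab $\{|e^\top(y-\mu)|^2\le2e^\top\Sigma e\}$, which therefore has probability at least $\gamma/3$. As $Y$ has a density, $\Sigma\ge c\,\I$.

Let $F_n(\theta)$ be $\log\det\Sigma$ plus the average of the $m$ smallest values of $\Delta_\theta$. Exchanging two minimizations shows that $\widehat\theta_n$ minimizes $F_n$, and that the selected points have the $m$ smallest values of $\Delta_{\widehat\theta_n}$. Thus $\log\det\widehat\Sigma_n+q\le F_n(0,\I)=O(1)$, and $\widehat\Sigma_n$ is bounded. The slabs then show that $\widehat\mu_n$ is bounded.

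If $\widehat\theta_n\to\theta$ along a subsequence, the empirical law of $\Delta_{\widehat\theta_n}$ tends weakly to the law of $\Delta_\theta(Y)$. Bounded convergence of the quantiles gives $F(\theta)=\lim F_n(\widehat\theta_n)\le\lim F_n(0,\I)=F(0,\I)$. So $\theta=(0,\I)$. Finally $\widehat s_n\to s_0$, since $f>0$ near $\partial E_0$. \hfill$\square$

\medskip

Lemma \ref{cons} and the VC inequality prove that $\Pb(\widehat\vt_n\notin\mathcal N)=O(e^{-cn})$.

Write $j\ge q+3$ points as $y_i=\mu+\Sigma^{1/2}z_i$, where $\mu$ and $\Sigma$ are their mean and covariance. There is a finite measure $\mathfrak m_j$ on the compact set $\{\sum_i\psi(z_i)=0\}$ such that
\begin{equation}\label{wishart}
dy_1\cdots dy_j=j^D(\det\Sigma)^{(j-q-2)/2}\,d\mu\,d\Sigma\ \mathfrak m_j(dz).
\end{equation}
Indeed, for a standard Gaussian sample, $(\mu,\Sigma)$ has the normal--Wishart law and is independent of $z$. It suffices to divide by the Gaussian density.

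For $v=j(\mu,\Sigma+\mu\mu^\top-\I)$ with $\Sigma$ positive definite, let $\mathfrak m_{j,v}$ be the image of $(\det\Sigma)^{(j-q-2)/2}\mathfrak m_j$ under $z\mapsto y$. For other $v$, let $\mathfrak m_{j,v}=0$. These measures are weakly continuous in $v$, and they disintegrate Lebesgue measure along $v=\sum_i\psi(y_i)$. Uniqueness of disintegration and continuity give, for \emph{every} $v$ and $j-N\ge q+3$,
\begin{equation}\label{fibre}
\mathfrak m_{j,v}(dy)=dy_1\cdots dy_N\ \mathfrak m_{j-N,\,v-\sum_{i\le N}\psi(y_i)}(dy_{N+1}\cdots dy_j).
\end{equation}
For a density $\phi$, put $\Phi_j(v)=\int\prod_i\phi(y_i)\,\mathfrak m_{j,v}(dy)$. This is a density of the sum of $j$ independent copies of $\psi(Z)$, where $Z\sim\phi$. We need a uniform form of the classical local limit theorem.

\begin{Lem}\label{llt}
Let $\phi$ range over densities with a common bound and a common bounded support, and let $\Gamma$ be the covariance of $\psi(Z)$. Then, uniformly in $\phi$ and $v$, for large $j$ we have $\Phi_j\le Cj^{-D/2}$ and
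\[
\Phi_j(j\E\psi(Z)+v)=(2\pi j)^{-D/2}(\det\Gamma)^{-1/2}\big\{1+O\big((1+|v|^2)/j\big)\big\}.
\]
\end{Lem}

\noindent\textit{Proof.} The densities $\Phi_{q+3}$ have a common bound and a common bounded support. By (\ref{fibre}), for $j\ge2q+6$ the function $\Phi_j$ is a convolution of two bounded densities, so it is continuous. Let $\chi$ be the characteristic function of $\psi(Z)-\E\psi(Z)$. The bounds on $\Phi_{q+3}$ give $\Gamma\ge c\,\Id$, $\int|\chi|^{2q+6}\le C$, and $\sup_{|t|\ge\epsilon}|\chi(t)|\le1-c_\epsilon$. So the region $|t|\ge\epsilon$ contributes $O(e^{-cj})$ to the inversion integral. For $|t|\le\epsilon$ with $\epsilon$ small,
\[
\chi(t)^j=e^{-j\langle t,\Gamma t\rangle/2}\{1-\mathrm ij\kappa_3(t)/6\}+O\big((j|t|^4+j^2|t|^6)e^{-cj|t|^2}\big),
\]
where $\kappa_3$ is a real cubic form with bounded coefficients. This gives the upper bound. For the expansion, multiply by $e^{-\mathrm i\langle t,v\rangle}$, take real parts, use $|\cos x-1|\le x^2$ and $|\sin x|\le|x|$, and integrate. \hfill$\square$

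\subsubsection{An exact formula}

Let $Q_\vt$ be the law of three independent groups of points:
\begin{itemize}
\item $z_1,\dots,z_m$, with law $\prod_i\phi_\vt(z_i)\,\mathfrak m_m(dz)/\Phi_m(0)$, where $\Phi_m$ is built from $\phi_\vt$;
\item one point $\sqrt s\,u_0$, the law of $u_0$ being proportional to $\lambda_\vt^+$;
\item $n-m-1$ independent points with density $f_\theta(z)\one\{|z|^2>s\}/(1-\gamma_\vt)$.
\end{itemize}
Let $\mathcal O$ be the event that the first group is an MCD subset of the $n$ points.

The MCD subset of the sample is almost surely unique, because distinct subsets have distinct polynomials as determinants. As seen in Lemma \ref{cons}, it consists of the points with the $m$ smallest distances. Choose this subset and the nearest discarded point. Apply (\ref{wishart}) to the subset, and the same affine change of variables to the other points. Since $\sum_{i\le m}\psi(z_i)=0$, the exponential tilt cancels in the product. Hence the density of $\widehat\vt_n$ on $\mathcal N$ is exactly
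\[
\binom nm(n-m)\,m^D(\det\Sigma)^{-(q+2)/2}\,b_\vt\,(1-\gamma_\vt)^{n-m-1}M_\vt^m\,\Phi_m(0)\,Q_\vt(\mathcal O).
\]
By Stirling's formula and Lemma \ref{llt}, this equals
\begin{equation}\label{exact}
(n/2\pi)^{(D+1)/2}J_n(\vt)\,e^{-n\mathcal I(\vt)}\,Q_\vt(\mathcal O)\,\{1+O(1/n)\}.
\end{equation}

It remains to evaluate $Q_\vt(\mathcal O)$. Let $\bar Q_\vt$ be defined like $Q_\vt$, but with $z_1,\dots,z_m$ independent of density $\phi_\vt$. By (\ref{fibre}) and Lemma \ref{llt}, each half of the first group has under $Q_\vt$ a density at most $C\prod_i\phi_\vt(z_i)$. Treating the two halves and the third group separately, we obtain the following fact.

\medskip

\noindent$(\ast)$ The Bernstein and VC inequalities for sums over the points, centered at their $\bar Q_\vt$-expectations, hold under $Q_\vt$ with modified constants.

\subsubsection{Exchanges near the boundary}

Encode $z_i$ by $t_i=n(|z_i|^2-s)$ and $u_i=z_i/|z_i|$. Then the first group consists of the inner points. For an exchange $S$, put $v=(v_1,v_2)=\sum_{i\in S}\iota_i\psi(z_i)$. Replacing the inner points of $S$ by its outer points turns the covariance $\I$ of the first group into
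\[
\Sigma_S=\I+v_2/m-v_1v_1^\top/m^2 .
\]
Call $S$ \emph{improving} if $\det\Sigma_S<1$, so that $\mathcal O$ says that no exchange is improving. Since $\tr v_2=t(S)/n$, we have for small $|v|/m$
\begin{equation}\label{logdet}
m^2\log\det\Sigma_S=\frac mn\,t(S)-|v|^2\{1+O(|v|/m)\}.
\end{equation}

\emph{Layer $k$} is the configuration of the points with $|t_i|\le k$. Let $N_k$ be their number, not counting $(0,u_0)$. Let $\mathcal O_k$ be the event that no exchange in layer $k$ is improving. Let $\varrho_k$ be the minimum of $\varrho(S)$ in layer $k$, with $\min\emptyset=\infty$. Put $\mathcal A_k=\{\varrho_k\ge1\}$ and $\mathcal A=\bigcap_k\mathcal A_k$.

For a pair $g=(g^-,g^+)$ of bounded functions on the sphere, let $\Pi_g$ be the Poisson model of Section 3 with $\lambda^\pm=e^{g^\pm}\lambda$. Put $\mathsf P(g,s)=\Pi_g(\mathcal A)$, where $s$ enters through (\ref{ratio}). Then $\mathfrak p(\vt)=\mathsf P(g_\vt,s)$, with $\|g_\vt\|_\infty=O(|\delta|)$. Below, $\|g\|_\infty$ and $|s-s_0|$ are small, and all bounds are uniform in them.

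Fix $\kappa>1$ with $\kappa\|\mathcal K\|<1$. For real $k\ge0$, let $\mathcal G_k$ be the event that some exchange has $t(S)\ge k$ and $\varrho(S)<\kappa$.

\begin{Lem}\label{far}
We have $\Pi_g(\mathcal G_k)\le Ce^{-c\sqrt k}$ and $Q_\vt(\mathcal O_k\setminus\mathcal O)\le Ce^{-c\sqrt k}+Ce^{-cn}$.
\end{Lem}

\noindent\textit{Proof.} We reduce both events to the existence of an exchange with
\begin{equation}\label{danger}
\gamma k\le\gamma\,t(S)<\kappa|v|^2 .
\end{equation}
Under $\Pi_g$ this is the definition of $\mathcal G_k$, if in this proof we take $z_i=\sqrt s\,u_i$. Under $Q_\vt$, fix a small $\epsilon>0$. The $\bar Q_\vt$-mean of the empirical measure of the $z_i$ tends in total variation to the law of $Y$ as $\vt\to\vt_0$ and $n\to\infty$. By $(\ast)$ and Lemma \ref{cons}, for small $\mathcal N$ and outside an event of probability $Ce^{-cn}$, an exchange leading to an MCD subset has $|v|\le\epsilon n$. On $\mathcal O_k\setminus\mathcal O$ this exchange is improving and is not in layer $k$. So (\ref{logdet}) gives (\ref{danger}).

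Since $\sum_S\iota_i=0$, we have $|v|^2=\sum_S\iota_i\langle v,\psi(z_i)-\bar\psi\rangle$. Thus (\ref{danger}) implies
\begin{equation}\label{Gv}
\kappa|v|^2<2\kappa|v|^2-\gamma\,t(S)\le G(v)+C|v|,
\end{equation}
where, summing over all points except $(0,u_0)$,
\[
G(v)=\sum_i\big(2\kappa\,\iota_i\langle v,\psi(z_i)-\bar\psi\rangle-\gamma|t_i|\big)_+ .
\]

Now let $v$ be deterministic, with $|v|\le\epsilon n$ in the case of $Q_\vt$. Only points with $|t_i|\le C|v|$ contribute to $G(v)$. Under $Q_\vt$ this follows from $|\psi(z_i)|\le C(1+|t_i|/n)$. On this range, the intensity under $\Pi_g$ or $\bar Q_\vt$ is $(1+o(1))\,dt\,d\lambda$, and $\psi(z_i)-\bar\psi=\psi_0(u_i)+o(1)$. Here $o(1)$ is uniformly small when $\epsilon$, $\mathcal N$, $\|g\|_\infty$ and $1/n$ are small. Integrating in $t$, the corresponding mean of $G(v)$ is
\[
\kappa^2\langle v,\mathcal Kv\rangle+o(1)|v|^2\le(\kappa-3c_1)|v|^2
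\]
for some $c_1>0$.

Consider the shell $j\le|v|\le j+1$. There each summand is at most $Cj$, and the mean number of points that can contribute is at most $Cj$. By Bernstein's inequality, $G(v)\le(\kappa-2c_1)|v|^2$ outside an event of probability $Ce^{-cj}$. Outside another such event, at most $C'j$ points can contribute, so $G$ is $C''j$-Lipschitz on the shell. A net of mesh $c_2j$ has bounded cardinality. Taking $c_2$ small, we get $G(v)\le(\kappa-c_1)|v|^2$ on the whole shell with probability at least $1-Ce^{-cj}$. For large $j$ this excludes (\ref{Gv}). Summing over $j\ge\sqrt{\gamma k/\kappa}-1$ ends the proof. \hfill$\square$

\medskip

By the Cauchy--Schwarz inequality, Lemma \ref{far} gives
\begin{equation}\label{sum}
\sum_{k\ge1}\E_{\Pi_g}\big[(N_k+k)^2\one_{\mathcal G_{(k-1)/2}}\big]\le C .
\end{equation}
The next lemma controls small changes of the threshold $\varrho=1$.

\begin{Lem}\label{thr}
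Let $\epsilon>0$ and $k_0\in\mathbb N$, and let a measurable rule mark some exchanges of layer $k_0$. Suppose that on an event $\mathcal J$, for each $k\le k_0$ and each exchange $S$ in layer $k$:

(a) if $S$ is marked, then $\varrho(S)\le1+\epsilon N_k$ and $\varrho(S)<\kappa$;

(b) if $S$ is not marked, then $\varrho(S)\ge1-\epsilon N_k$.

\noindent Then the event $\mathcal M$ that no exchange is marked satisfies $\Pi_g(\mathcal J\cap(\mathcal M\triangle\mathcal A_{k_0}))\le C\epsilon$, with $C$ independent of $k_0$.
\end{Lem}

\noindent\textit{Proof.} On $\mathcal A_{k_0}\setminus\mathcal M$, choose a marked exchange. On $\mathcal M\setminus\mathcal A_{k_0}$, choose an exchange attaining $\varrho_{k_0}$. Let $k$ be the first layer that contains the chosen exchange. On $\mathcal J$, in both cases, the following event $\mathcal L_k$ occurs: $|\varrho_k-1|\le\epsilon N_k$, and some exchange in layer $k$ has $t(S)\ge k-1$ and $\varrho(S)<\kappa$.

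Condition on $N_k=N\ge1$, and on the signs, the directions and the ratios $|t_i|/\max_l|t_l|$ in layer $k$. The remaining variable $Z=\max_l|t_l|/k$ has distribution function $z^N$ on $[0,1]$. All values $t(S)$ and $\varrho(S)$ in the layer are proportional to $Z$.

Suppose that $\mathcal L_k$ occurs for some values of $Z$, and let $z_*$ be their supremum. By the condition on $\varrho_k$, these values lie in $[(1-2\epsilon N)z_*,z_*]$. So $\mathcal L_k$ has conditional probability at most $2\epsilon N^2z_*^N$. On the other hand, if $\mathcal L_k$ occurs at $Z=z$, then $\mathcal G_{(k-1)/2}$ occurs for all $Z\in[z/2,z]$. So $\mathcal G_{(k-1)/2}$ has conditional probability at least $z_*^N/2$. Therefore
\[
\Pi_g(\mathcal L_k)\le4\epsilon\,\E_{\Pi_g}[N_k^2\one_{\mathcal G_{(k-1)/2}}],
\]
and (\ref{sum}) concludes. \hfill$\square$

\begin{Lem}\label{reg}
The function $\mathsf P(g,s)$ is Lipschitz in $s$. It is of class $C^2$ in $g$ for the supremum norm, with first and second derivatives bounded uniformly in $s$.
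\end{Lem}

\noindent\textit{Proof.} We have $|v_s(S)|^2=s|\sum_S\iota_iu_i|^2+s^2|\sum_S\iota_iu_iu_i^\top|^2$. Replacing $s$ by $s'$ thus multiplies each $\varrho(S)$ by $1+O(|s-s'|)$. Mark the exchanges whose ratio at $s'$ is less than $1$, apply Lemma \ref{thr}, and let $k_0\to\infty$. This proves the first claim.

Next, $1-\mathsf P=\sum_{k\ge1}\Pi_g(\mathcal A_{k-1}\setminus\mathcal A_k)$. The $k$-th event depends only on layer $k$ and is contained in $\mathcal G_{k-1}$. The log-likelihood of layer $k$ with respect to $\Pi_0$ is
\[
\sum_{i\ne0}g^{\pm}(u_i)-k\int(e^{g^-}+e^{g^+}-2)\,d\lambda+g^+(u_0)-\log\frac{\int e^{g^+}d\lambda}{\int d\lambda},
\]
where $\pm$ is the sign of $t_i$. Its first two derivatives in $g$ are $O(N_k+k)$. By the bounds leading to (\ref{sum}), the series and its first two derived series converge uniformly. \hfill$\square$

\subsubsection{Proof of the theorem}

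Put $\epsilon_n=|\delta|+1/n$ in case (i) and $\epsilon_n=1/n$ in case (ii). Let $\Pi=\Pi_{g_\vt}$ and $k_n=\lceil\log^3n\rceil$. For $k\le k_n$, define $\mathcal O_k$ under $\Pi$ by taking $z_i=\sqrt{s+t_i/n}\,u_i$ in $\Sigma_S$. By Bernstein's inequality and $(\ast)$, the event $N_{k_n}>\log^4n$ has probability $O(n^{-2})$ under both $\Pi$ and $Q_\vt$.

\emph{Step 1: comparison of the events.} Let $k\le k_n$ and $N_k\le\log^4n$. An exchange in layer $k$ has $|v|+|v_s(S)|\le CN_k$ and $|v-v_s(S)|\le Ct(S)/n$. So (\ref{logdet}) becomes
\begin{equation}\label{sand}
m^2\log\det\Sigma_S=\gamma\,t(S)\{1+O(N_k/n)\}-|v_s(S)|^2\{1+O(N_k/n)\}.
\end{equation}
Mark the improving exchanges, and apply Lemma \ref{thr} with $\epsilon=C/n$ and $\mathcal J=\{N_{k_n}\le\log^4n\}$. This gives $\Pi(\mathcal O_{k_n})=\Pi(\mathcal A_{k_n})+O(1/n)$. Since $\mathcal A_{k_n}\setminus\mathcal A\subset\mathcal G_{k_n}$, Lemma \ref{far} yields
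\begin{equation}\label{step1}
\Pi(\mathcal O_{k_n})=\mathfrak p(\vt)+O(1/n),\qquad Q_\vt(\mathcal O)=Q_\vt(\mathcal O_{k_n})+O(1/n).
\end{equation}

\emph{Step 2: comparison of the laws.} We claim that for $k\le k_n$, on $\{N_k\le\log^4n\}$, the likelihood ratio of layer $k$ under $Q_\vt$ with respect to $\Pi$ is
\begin{equation}\label{LR}
1+O\big((N_k+k)^2\epsilon_n\big).
\end{equation}
The point $u_0$ has the same law in both models. Consider under $\bar Q_\vt$ one of the other two groups, of size $j=m$ or $j=n-m-1$. On the layer, the law of each of its points is $j^{-1}l(t,u)\,dt\,\lambda_\vt^\pm(du)$, with $l=1+O(k\epsilon_n)$. This follows from $(\mathcal B_2)$ in case (i), and from the Lipschitz condition in case (ii). Let $L_0$ be $k$ times the mass of $\lambda_\vt^\pm$, and let $L_1=\int l\,dt\,d\lambda_\vt^\pm=L_0+O(k^2\epsilon_n)$. If the group has $N$ points in the layer, its likelihood ratio is
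\[
\frac{j!}{(j-N)!\,j^N}\Big(1-\frac{L_1}j\Big)^{j-N}e^{L_0}\prod_{i=1}^Nl(t_i,u_i)=1+O\big((N+k)^2\epsilon_n\big).
\]

By (\ref{fibre}), passing from $\bar Q_\vt$ to $Q_\vt$ multiplies the ratio of the inner group by
\[
\Phi^\circ_{m-N}\Big(-\sum_{i=1}^N\psi(z_i)\Big)\Big/\Phi_m(0),
\]
where $\Phi^\circ$ is built from $\phi_\vt$ conditioned on $|z|^2<s-k/n$. Under this conditioned density, $\psi$ has mean $O(k/n)$ and covariance $\Gamma_\vt+O(k/n)$. The numerator is thus evaluated at distance $O(N+k)$ from the mean of the sum. By Lemma \ref{llt}, the factor is $1+O((N+k)^2/n)$. This proves (\ref{LR}).

\emph{Step 3: conclusion.} The complement of $\mathcal O_{k_n}$ is the disjoint union of the events $\mathcal O_{k-1}\setminus\mathcal O_k$, $1\le k\le k_n$. The $k$-th one depends only on layer $k$. By (\ref{sand}), its intersection with $\{N_k\le\log^4n\}$ lies in $\mathcal G_{k-1}$. So (\ref{LR}) and (\ref{sum}) give
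\[
|Q_\vt(\mathcal O_{k_n})-\Pi(\mathcal O_{k_n})|\le C\epsilon_n+O(k_nn^{-2}).
\]
With (\ref{step1}), we obtain
\begin{equation}\label{palm}
Q_\vt(\mathcal O)=\mathfrak p(\vt)+O(\epsilon_n).
\end{equation}

Lemma \ref{reg} gives $\mathfrak p(\vt)=\mathfrak p(\vt_0)+O(|\delta|)$. Integrate (\ref{exact}) over $\mathcal N$ in the variable $\sqrt n\,\delta$. By Lemma \ref{pop}, case (i) of (\ref{palm}) and dominated convergence, the integral tends to $\mathfrak p(\vt_0)/\det(\Id-\mathcal K)$. It also tends to $1$. Since $\mathcal K\ne0$ and $\|\mathcal K\|<1$, this proves (iii).

In particular $\mathfrak p\ge c$ on $\mathcal N$. Hence $\mathcal R_n$ is bounded, and (i) and (ii) follow from (\ref{exact}) and (\ref{palm}).

\subsection{Proof of Theorem \ref{tv}}

The map $a(\vt)=\mathcal T(\Sigma_0^{1/2}\Sigma\Sigma_0^{1/2})-T_\gamma$ is a submersion, and $a(\widehat\vt_n)=\widetilde T_n-T_\gamma$. Complete it to smooth coordinates $(a,y)$ centered at $\vt_0$. After adding a linear function of $a$ to $y$, the form $\mathcal I_2$ has no cross term. Take $\mathcal N$ to be a product of balls in these coordinates, and from now on let $w=(a,y)$ denote the coordinates multiplied by $\sqrt n$.

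By Theorem \ref{saddle} and Lemma \ref{pop}, the density of $w$ on the event $\{\widehat\vt_n\in\mathcal N\}$ is at most $Ce^{-c|w|^2}$. For each fixed $L$, it equals
\[
\varphi_U(a)\,\varphi_2(y)\big\{1+O\big((1+|w|^3)/\sqrt n\big)\big\}
\]
when $|a|\le n^{1/6}$ and $|y|\le Ln^{1/6}$, where $\varphi_U$ and $\varphi_2$ are centered normal densities. For $L$ large and $|a|\le n^{1/6}$, the integral over $|y|>Ln^{1/6}$ is $O(\varphi_U(a)/n)$. Integration in $y$ gives the first assertion, and integration in $a$ gives the second.

A simple eigenvalue with unit eigenvector $e$ is locally a smooth function on $\mathcal D$, with derivative $H\mapsto e^\top He$. If the eigenvalue is not zero, this derivative does not vanish at $H=T_\gamma$. So the eigenvalue also defines a submersion, and the same proof applies.

\subsection{Proof of Theorem \ref{edge}}

\subsubsection{A preliminary lemma}

Under $(\mathcal E)$ the vector $Y$ is spherical. Write $\Sigma=(1+\sigma)(\I+A)$ with $A\in\Sym_0$.

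\begin{Lem}\label{shape}
Assume $(\mathcal E)$, with $h$ of class $C^2$ near $r^2$. Let $a(\vt)$ be either $A\in\Sym_0$ or $\mathcal T(\Sigma)\in\mathcal D$, and let $\varphi_\tau$ be the $N(0,\tau\,\Id)$ density on the corresponding space. For each fixed $L$, the vector $\sqrt n\,a(\widehat\vt_n)$ has essential densities equal to
\[
\varphi_\tau(a)\exp\big(\beta n^{-1/2}\tr a^3\big)\big\{1+O\big((1+|a|^4)/n\big)\big\}\quad\text{for }|a|\le Ln^{1/4}.
\]
\end{Lem}

\noindent\textit{Proof.} The constants $\tau$ and $\beta$ are scale invariant, so we normalize as in the proof of Proposition \ref{ell}.

We first compute $\mathcal I$ at $\vt=(0,\I+A,s_0)$. By (\ref{Lambda}) and (\ref{sphere}), $\Lambda'$ and $\mathbf C_0$ act on $\Sym_0$ as $\nu-\alpha_1$ and $\alpha_2$. So the minimizer in (\ref{dual}) is $2\zeta_0A+O(|A|^2)$, where $\Sym$ is viewed as a subspace of $\mathbb H\times\R$. Replacing it by $2\zeta_0\Sigma^{1/2}A\Sigma^{1/2}$ changes the minimum by $O(|A|^4)$. Hence
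\[
\mathcal I=-\log\E e^{\zeta_0Z}+O(|A|^4),\qquad Z=\one_{E_\vt}(Y)\,(Y^\top AY-\tr A^2).
\]
The boundary of $E_\vt$ is $R_\vt(u)=s_0(1+a_1+a_1^2-a_2)+O(|A|^3)$. In particular $\gamma_\vt=\alpha_1+O(|A|^2)$. Put $\upsilon=s_0h'(s_0)/h(s_0)$, so that the derivative of $Rp(R)$ at $s_0$ is $(q/2+\upsilon)p(s_0)$. Polar integration and (\ref{sphere}) give, up to $O(|A|^4)$,
\begin{align*}
\E Z&=s_0^2p(s_0)\,\E\Big[a_1^2-a_1a_2+\Big(1+\frac q4+\frac\upsilon2\Big)a_1^3\Big]-\alpha_1\tr A^2\\
&=(\nu-\alpha_1)\tr A^2+\frac{2\nu\upsilon}{q+4}\tr A^3,\\
\E Z^2&=2\alpha_2\tr A^2+s_0^3p(s_0)\E a_1^3=2\alpha_2\tr A^2+\frac{4s_0\nu}{q+4}\tr A^3,\\
\E Z^3&=8\alpha_3\tr A^3 .
\end{align*}
Therefore
\begin{equation}\label{cubic}
\mathcal I(0,\I+A,s_0)=\frac{|A|^2}{2\tau}-\beta\tr A^3+O(|A|^4).
\end{equation}

The functions $\mathcal I$ and $J_n\mathfrak p$ are invariant under the orthogonal group, which fixes no nonzero linear form in $(\mu,A)$. This has two consequences. First, $\mathcal I_2$ has no cross term between $A$ and $(\mu,\sigma,s)$; for $\mu$, use the matrix $-\I$. Second, the gradient of $J_n\mathfrak p$ in $(\mu,A)$ vanishes when $(\mu,A)=0$. By Lemmas \ref{pop} and \ref{reg}, the second derivatives in $(\mu,A)$ are bounded, so
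\begin{equation}\label{flat}
(J_n\mathfrak p)(\vt)=(J_n\mathfrak p)(0,(1+\sigma)\I,s)\,\{1+O(|\delta|^2)\}.
\end{equation}

Complete $a$ by $y=(\mu,\sigma,s-s_0)$ in the first case, and by $y=(\mu,\sigma,s-s_0,A^{\rm d})$ in the second. In the second case $A^{\rm o}=(\I+A^{\rm d})^{1/2}a\,(\I+A^{\rm d})^{1/2}$. In both cases, the Jacobian of $(a,y)\mapsto\vt$ depends on $y$ only, the form $\mathcal I_2$ has no cross term between $a$ and $y$, and $y=0$ means $\vt=(0,\I+a,s_0)$. We use the full orthogonal group in the first case and its block diagonal subgroup in the second. This group acts isometrically on $a$ and on $y$, and fixes no nonzero linear form in $a$.

Multiply the coordinates by $\sqrt n$. By Theorem \ref{saddle}(ii), (\ref{cubic}) and (\ref{flat}), the density of $w=(a,y)$ for $|a|\le Ln^{1/4}$ and $|y|\le L'n^{1/4}$ is
\[
\varphi_\tau(a)\varphi_2(y)\,l_n(y)\exp\Big(\frac{\beta\tr a^3+\Xi(a,y)}{\sqrt n}\Big)\Big\{1+O\Big(\frac{1+|w|^4}n\Big)\Big\}.
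\]
Here $\varphi_2$ is an invariant centered normal density, $l_n(y)=1+O(|y|/\sqrt n)$, and $\Xi$ is an invariant cubic form that vanishes at $y=0$. On this range $|\Xi|/\sqrt n\le C|y|$, so
\[
l_n(y)\,e^{\Xi/\sqrt n}=l_n(y)+\Xi/\sqrt n+O\big(n^{-1}(1+|a|^4)e^{C|y|}\big).
\]
The integral of $\varphi_2\Xi$ over $|y|\le L'n^{1/4}$ is zero. Indeed, the terms that are odd in $y$ cancel, and what remains is an invariant linear form in $a$. For $L'$ large, the region $|y|>L'n^{1/4}$ contributes a relative error $O(1/n)$, by the bound $Ce^{-c|w|^2}$.

We obtain the stated formula up to the constant factor $\int_{|y|\le L'n^{1/4}}\varphi_2l_n$. Since the total mass is $1-O(e^{-cn})$ and $\tr a^3$ is odd, this factor is $1+O(1/n)$. \hfill$\square$

\subsubsection{Proof of the theorem}

We use the transformation argument of Bhattacharya and Ghosh \cite{bg}. Let $\widehat A_n$ be the value of $A$ at $\widehat\vt_n$, so that $\widetilde T_n=\mathcal F(\widehat A_n)$. By Lemma \ref{shape}, the law of $\sqrt n\widehat A_n$ is within $O(1/n)$, in variation norm, of $\varphi_\tau(a)(1+\beta n^{-1/2}\tr a^3)\,da$.

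By scale invariance of $\mathcal T$, the map $\mathcal F'$ is onto $\mathcal D$. Let $\mathcal F^+$ be a linear right inverse, and put
\[
G(A)=A+\mathcal F^+(\mathcal F(A)-T-\mathcal F'A),\qquad G_2(A)=\tfrac12\mathcal F^+\mathcal F''[A,A].
\]
Then $\mathcal F-T=\mathcal F'G$, and $G(A)=A+G_2(A)+O(|A|^3)$ is a local diffeomorphism. Change variables on $|a|\le\log n$ and apply Taylor's formula. This shows that the law of $\sqrt n\,G(\widehat A_n)$ is within $O(1/n)$ of the measure with density
\[
\varphi_\tau+n^{-1/2}\{\beta\varphi_\tau\tr a^3-\operatorname{div}(\varphi_\tau G_2)\}.
\]
The expression in braces is $\varphi_\tau$ times an odd polynomial of degree at most three. The conditional expectation of this polynomial of $W$, given $U=\mathcal F'W$, is a polynomial $\mathcal P(U)$ of the same kind. Taking the image under $\mathcal F'$ proves the expansion, and integration by parts gives (\ref{P}).

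Now let $V^{\rm d}=\I$ and $T\ne0$. Choose a nonzero block $V_{k\ell}$ with $k\ne\ell$, and a singular value $\rho\in(0,1)$ of this block. Let $e,e'$ be corresponding unit singular vectors, viewed in $\R^q$. The vectors $e_\pm=V^{1/2}(e\pm e')/\sqrt{2(1\pm\rho)}$ are orthonormal. So $B=e_+e_+^\top-e_-e_-^\top$ satisfies $|B|=1$ and $\tr B=\tr B^3=0$.

Put $\mathcal F_1=e^\top\mathcal Fe'$. The derivative of $\mathcal T$ at $V$ is $H\mapsto H^{\rm o}-\frac12(H^{\rm d}T+TH^{\rm d})$, which gives $\mathcal F_1'A=(1-\rho^2)\langle B,A\rangle$. The perturbation $A=tB$ adds $t\rho\,ee^\top$, $t\rho\,e'e'^\top$ and $t\,ee'^\top$ to the blocks $kk$, $\ell\ell$ and $k\ell$ of $V$. Hence
\[
\mathcal F_1(tB)=\frac{\rho+t}{1+\rho t},\qquad \mathcal F_1''[B,B]=-2\rho(1-\rho^2).
\]
The variable $Z=e^\top Ue'/\{(1-\rho^2)\sqrt\tau\}$ is standard normal and independent of $W-\sqrt\tau ZB$. Take $\chi(U)=Z^3-3Z$ in (\ref{P}). The first term is $6\beta\tau^{3/2}\tr B^3=0$. The second is
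\[
\frac{3\,\E\big[(Z^2-1)\mathcal F_1''[W,W]\big]}{2(1-\rho^2)\sqrt\tau}=-6\rho\sqrt\tau\ne0 .
\]
Thus $\mathcal P\ne0$.

\subsection{Proof of Theorem \ref{test}}

The statistic $\widetilde S_n=\frac12\tr\big[\{(\widetilde V_n^{\rm d})^{-1}\widetilde V_n^{\rm o}\}^2\big]$ is invariant under invertible block diagonal maps of the data. Under $\mathcal H_0$ we may therefore take $X=Y$. Average the second case of Lemma \ref{shape} over spheres, using that $\Omega$ and $-\Omega$ have the same law. Up to a measure of mass $O(e^{-cn})$, the variable $n\widetilde S_n/\tau$ has on $[0,L\sqrt n]$ the density
\begin{equation}\label{chi}
f_d(y)\,\mathcal C_n(y)\big\{1+O\big((1+y^2)/n\big)\big\},
\end{equation}
where $f_d$ is the $\chi^2_d$ density. Choose $L$ so large that both $n\widetilde S_n/\tau$ and $\chi^2_d$ exceed $L\sqrt n$ with probability $O(e^{-\sqrt n})$. This is $O(\Pb(\chi_d^2>x)/n)$ uniformly for $x\le\sqrt n$.

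Since $|\tanh t|\le\min(|t|,1)$, we have $0\le(\log\mathcal C_n)'(y)\le C\min(y^2/n,\sqrt{y/n})$. So, for $x\le y\le L\sqrt n$,
\begin{equation}\label{slow}
\mathcal C_n(y)/\mathcal C_n(x)=1+O\big(n^{-1}y^2(y-x)e^{(y-x)/8}\big).
\end{equation}
With $x=0$, formulas (\ref{chi}) and (\ref{slow}) give the total variation bound. Moreover, $\E[e^{(\chi_d^2-x)/4}\mid\chi^2_d>x]$ is bounded in $x\ge0$. Integrating (\ref{chi}) over $y>x$ and using (\ref{slow}) therefore gives (\ref{tail}).

If $K=2$, the cube of an element of $\mathcal D$ is again in $\mathcal D$, so $\tr\Omega^3=0$. If $K\ge3$, choose three coordinates in three different blocks. The adjacency matrix of the triangle on these coordinates belongs to $\mathcal D$, and its cube has trace $6$. Hence $\E(\tr\Omega^3)^2>0$, and for $\beta\neq0$,
\[
1+cx^3/n\le\mathcal C_n(x)\le e^{Cx^3/n}.
\]
With (\ref{tail}), this proves the threshold $n^{1/3}$. For a fixed and sufficiently large $x$, it also shows that the ratio (\ref{tail}) exceeds $1+c/n$. So the order $1/n$ is exact.

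\end{document}
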